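# The Time–Accuracy Tradeoff of Trace Norm Tensor Learning at Fixed Mode Size, under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor trace norm is a natural convex surrogate for the CP rank, but known efficient algorithms optimize it only approximately. For real tensors with $K$ modes of size $I$, hence $N=I^K$ entries, the conditional gradient method of Yu, Cheng and Zhang guarantees a factor $\sqrt N/I$. We determine how far this can be improved when $I$ is fixed and $K$ grows. Grid search achieves the factor $N^\epsilon$ in time $N^{O(\log(1/\epsilon))}$. Assuming the gap exponential time hypothesis (Gap-ETH), we prove that time $N^{\Omega(\log(1/\epsilon))}$ is necessary for every small constant $\epsilon$, and that a constant factor takes time $N^{\Theta(\log\log N)}$. The lower bounds hold for the squared loss with every entry observed, even if the algorithm returns only an array, with no decomposition or objective value. They also hold for estimating the trace norm itself.

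## 1 Introduction

Data indexed by many categorical attributes form tensors with many short modes. A principled way to exploit low rank in such data is to regularize with the tensor trace norm [2]. Both this norm and its dual, the spectral norm, are NP-hard to compute [3, 4]. Yu, Cheng and Zhang [1] therefore proposed to solve the learning problem *approximately*. They showed that generalized conditional gradient (GCG) inherits the ratio of any approximation algorithm for the spectral norm, and obtained the factor $\prod_{k\le K-2}\sqrt{I_k}$ for mode sizes $I_1\le\dots\le I_K$.

Better guarantees come from covering the unit sphere. This saves logarithmic factors for both norms [5, 6]. If the order and all but two mode sizes are fixed, both norms can even be computed in polynomial time [7]. It is natural to ask whether short modes also permit a constant factor, in time polynomial in the number of entries, when the order grows.

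Existing lower bounds do not answer this question. Hardness of multiplicative approximation is known for the *spectral* norm, under the exponential time hypothesis [8] and under a low-degree conjecture [9]. There is also average-case evidence that efficient tensor completion needs extra samples [10]. Two obstacles separate such results from the learning objective. First, the duality argument behind the NP-hardness of the trace norm [4] needs high accuracy and does not preserve large factors. Second, a learning algorithm may return a bare array, whose objective value a reduction cannot evaluate.

In this paper we overcome both obstacles. For real tensors of fixed mode size and growing order, we prove under Gap-ETH that grid search has the optimal running time, up to a constant factor in the exponent. In this setting the factor of [1] can be lowered in polynomial time to $N^\epsilon$ for every $\epsilon>0$, but not to $N^{o(1)}$. The proof has three steps:

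- We place a cube of dimension $\Theta(b\log b)$, linearly, inside the trace norm ball of tensors with $b$ binary modes.
- We compute certain moments of a randomized satisfying assignment without knowing one.
- We estimate the trace norm from the residuals of an approximate learner at a few regularization levels.

The first two steps borrow classical ideas. The cube uses Riesz products [14] and a counting argument of the kind used for coin weighing [15]. Coin weighing has previously supplied logarithmic factors in exponential time lower bounds [16]. The moments use secret sharing as in zero-knowledge proofs and private circuits [17, 18], together with Chaum's pairwise masks [19]. Broadbent and Grilo [20] used simulatable proofs in a similar way, to show the hardness of a consistency problem.

## 2 Trace Norm and Low-Rank Tensor Learning

All tensors are real, and logarithms are natural. A *unit rank-1 tensor* is an outer product $\mathbf u_1\circ\cdots\circ\mathbf u_K$ of unit vectors. The spectral norm $\|\mathcal A\|_{\rm sp}$ is the largest inner product of $\mathcal A$ with such a tensor. Its dual is the trace norm $\|\cdot\|_{\rm tr}$, whose unit ball is the convex hull of the unit rank-1 tensors. If $\mathcal A$ has $N$ entries, then

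$$\|\mathcal A\|_{\sf F}\le\|\mathcal A\|_{\rm tr}\le\sqrt N\|\mathcal A\|_{\sf F},\qquad \|\mathcal A\circ\mathcal B\|_{\rm tr}\le\|\mathcal A\|_{\rm tr}\|\mathcal B\|_{\rm tr}.\tag{1}$$

Padding a mode with zeros, or taking an outer product with a unit vector, preserves the trace norm.

Given a tensor $\mathcal Z$, a number $\lambda>0$, and a mask $\mathscr L$ that zeroes the unobserved entries, the completion objective of [1] is

$$f(\mathcal W)=\|\mathscr L(\mathcal W-\mathcal Z)\|_{\sf F}^2+\lambda\|\mathcal W\|_{\rm tr}.\tag{2}$$

For a factor $\rho\ge1$, written $1/\alpha$ in [1], we consider two tasks.

- *Learning:* output the entries of a tensor $\mathcal W$ with $f(\mathcal W)\le\rho\min f$. The special case where every entry is observed is called *denoising*.
- *Estimation:* output a number $E$ with $E\le\|\mathcal Z\|_{\rm tr}\le\rho E$.

Inputs are dense arrays of rationals with at most $N$ bits each. Running time is measured in terms of $N$.

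A *formula* is a CNF in which each clause has one to three distinct variables and each variable occurs in one to $d$ clauses. It is *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of the clauses. We use the following hypothesis [11, 12]. The bound on occurrences loses no generality, by the linear-size reduction of [13].

**Gap-ETH.** *There are constants $\gamma,\delta_0>0$ and $d\ge3$ such that no deterministic algorithm distinguishes satisfiable from $\gamma$-far formulas with $n$ clauses in time $O(2^{\delta_0n})$.*

## 3 Limits of Approximate Tensor Learning

Our main result is part (b) below. Part (a) is the standard grid argument [cf. 6, 7], included to show that the bounds match.

**Theorem 1** *Fix $I\ge2$, and consider real $I\times\cdots\times I$ tensors of order $K$, with $N=I^K$.*

*(a) For $0<\epsilon\le1/2$, possibly depending on $K$, learning and estimation can be solved within factor $N^\epsilon$ in time $N^{O(\log(1/\epsilon))}$.*

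*(b) Assume Gap-ETH. There are $c,\epsilon_0>0$ such that the following holds. Let $\epsilon$ be a constant in $(0,\epsilon_0]$, or let $\epsilon=K^{-\delta}$ for a rational constant $\delta\in(0,1)$. Then no deterministic algorithm solves denoising, or estimation, within factor $N^\epsilon$ in time $O(N^{c\log(1/\epsilon)})$.*

Thus Gap-ETH excludes the factor $N^{o(1)}$ in polynomial time. It also implies that every constant factor $\rho>1$ takes time $N^{\Theta(\log\log N)}$: use (a) with $\epsilon=\log\rho/\log N$, and (b) with $\delta=1/2$. The growing order is essential to our proof, and we make no hardness claim for fixed $K$.

Part (b) follows from two unconditional results.

**Estimating the Trace Norm by Denoising** We cannot evaluate the trace norm of a learner's output, but we can evaluate its residual. Residuals at a few values of $\lambda$ turn out to suffice.

**Theorem 2** *Consider tensors of any format with $N$ entries, and let $J\ge1$ be an integer. Then $J$ calls to an algorithm for denoising within factor $\rho$, and polynomial further work, solve estimation within factor $6JN^{1/J}\rho^J$.*

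For $\rho=N^\epsilon$ and $J\approx\epsilon^{-1/2}$, this replaces $\epsilon$ by $O(\sqrt\epsilon)$. The loss changes $\log(1/\epsilon)$ by only a constant factor.

**A Gap for the Trace Norm** The next result encodes about $K\log b$ clauses in $K$ binary modes, with a gap exponential in $K/b$.

**Theorem 3** *For all $\gamma>0$ and $d\ge3$ there are $c_1,c_2,b_0>0$ with the following property. Given integers $b\ge b_0$ and $K\ge b^3$, and a formula $\Phi$ with at most $c_1K\log b$ clauses, one can compute in time $2^{O(K)}$ a $2\times\cdots\times2$ tensor $\mathcal Z$ of order $K$, with $O(K)$-bit rational entries, such that*

$$\Phi\text{ satisfiable}\ \Rightarrow\ \|\mathcal Z\|_{\rm tr}\le1,\qquad \Phi\text{ is }\gamma\text{-far}\ \Rightarrow\ \|\mathcal Z\|_{\rm tr}\ge e^{c_2K/b}.$$

*The implied constants do not depend on $b$.*

Two lemmas drive the construction. The first stores $\Theta(b\log b)$ signs in a tensor of order $b$. Importantly, that tensor is a *linear* function of the signs.

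**Lemma 4** *Fix an integer $D\ge1$, and put $\theta=D/(D+1)$. For all large $b$, let $s=\lfloor b\log b/(5\log(2D+1))\rfloor$. In time $2^{O(b^2\log b)}$ one can find $2\times\cdots\times2$ tensors $\mathcal C_1,\dots,\mathcal C_s$ of order $b$, with entries in $\{0,\pm1\}$, such that for $\mathcal V_j:=\theta2^{1-b}\mathcal C_j$,*

$$\|\mathcal C_j\|_{\rm sp}\le1,\qquad\langle\mathcal C_i,\mathcal V_j\rangle=\theta\,\mathbf 1[i=j],\qquad\Big\|\sum_jx_j\mathcal V_j\Big\|_{\rm tr}\le1\quad\text{for all }\mathbf x\in\{\pm1\}^s.$$

An outer product of such tensors involves only monomials with one sign from each factor. The second lemma makes the expectations of these monomials computable.

Suppose that some bits are partitioned into *groups*. Call a set $S$ of bits *sparse* if it contains at most one bit of each group, and write $\chi_S=\prod_{z\in S}(-1)^z$. A *test* is a Boolean constraint on the bits.

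**Lemma 5** *For every $d\ge3$ there is an integer $w$ such that any formula $\Phi$ with $n$ clauses can be converted, in polynomial time, into at most $wn$ tests on bits that form at most $wn$ groups. Each group has at most $w$ bits, each test reads a sparse set of at most $w$ bits, and each bit is read by at most $w$ tests. Moreover, there is a linear functional $\mu$ on $\operatorname{span}\{\chi_S:S\text{ sparse}\}$ such that:*

1. *$\mu(\chi_S)$ is a multiple of $2^{-3|S|}$ in $[-1,1]$, computable from $\Phi$ in time $2^{3|S|}\operatorname{poly}(n)$.*
2. *If $\Phi$ is satisfiable, then $\mu$ is the expectation under a probability distribution on the bits.*
3. *For every $\Phi$ and every family of tests, no two of which read from a common group, $\mu$ maps the product of their acceptance indicators to $1$.*
4. *If $\Phi$ is $\gamma$-far, then every assignment of the bits fails at least $\gamma n$ tests.*

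## 4 Proofs

**Proof of Lemma 4** We first find $\mathbf a_1,\dots,\mathbf a_s\in\{\pm1\}^b$ such that, for $\mathbf r\in\{-D,\dots,D\}^s$,

$$\sum_jr_j\mathbf a_j\in\{0,\pm1\}^b\quad\Longrightarrow\quad\mathbf r\in\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_s\}.\tag{3}$$

Draw all signs independently and uniformly, and fix $\mathbf r$ with $k$ nonzero entries. If $k\le1$, then (3) holds automatically. For $k\ge2$, let $p$ be the probability that a given coordinate of $\sum_jr_j\mathbf a_j$ lies in $\{0,\pm1\}$. We use two bounds on $p$.

- Condition on all signs except two with nonzero coefficients. The largest and smallest of the four possible sums differ by at least $4$, so $p\le3/4$.
- By Erdős [21], a random signed sum of $k$ nonzero reals takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. So $p\le3/\sqrt k$.

The $b$ coordinates are independent. Splitting at $k=\sqrt b$, the probability that some $\mathbf r$ violates (3) is at most

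$$(2Ds+1)^{\sqrt b}(3/4)^b+(2D+1)^s(3b^{-1/4})^b.$$

Since $(2D+1)^s\le b^{b/5}$, this tends to $0$. Suitable vectors therefore exist for large $b$, and exhaustive search finds them in time $2^{O(bs)}$. Note that (3) forces $\mathbf a_i\ne\pm\mathbf a_j$ for $i\ne j$.

The unit rank-1 tensors of this format are exactly

$$\mathcal U(\boldsymbol\phi)=(\cos\phi_1,\sin\phi_1)\circ\cdots\circ(\cos\phi_b,\sin\phi_b),\qquad\boldsymbol\phi\in[0,2\pi)^b.$$

Let $\mathcal C_j=\operatorname{Re}\big[(1,\mathrm ia_{j1})\circ\cdots\circ(1,\mathrm ia_{jb})\big]$. Then $\langle\mathcal C_j,\mathcal U(\boldsymbol\phi)\rangle=\cos\langle\mathbf a_j,\boldsymbol\phi\rangle$, which gives the first claim.

Integrals below are with respect to the uniform probability measure. For $\mathbf u=(\cos\phi,\sin\phi)$, the matrix $\int\mathbf u\mathbf u^\top$ is half the identity. Hence

$$\mathcal V_j=2\theta\int\cos\langle\mathbf a_j,\boldsymbol\phi\rangle\,\mathcal U(\boldsymbol\phi).\tag{4}$$

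The second claim follows from the orthogonality of the cosines.

For the third claim, take the Fejér kernel $F(t)=\sum_{|r|\le D}\big(1-\frac{|r|}{D+1}\big)e^{\mathrm irt}\ge0$, and form the Riesz product

$$P(\boldsymbol\phi)=\prod_{j=1}^sF\Big(\langle\mathbf a_j,\boldsymbol\phi\rangle+\frac\pi2(1-x_j)\Big)\ge0.$$

Its expansion has frequencies $\sum_jr_j\mathbf a_j$. By (3), the terms with frequency in $\{0,\pm1\}^b$ sum to exactly

$$1+2\theta\sum_jx_j\cos\langle\mathbf a_j,\boldsymbol\phi\rangle.$$

In particular, $P$ is a probability density. Every entry of $\mathcal U$ has all its frequencies in $\{\pm1\}^b$, so (4) gives $\int P\,\mathcal U=\sum_jx_j\mathcal V_j$. This tensor is an average of unit rank-1 tensors, so its trace norm is at most $1$. ∎

**Proof of Lemma 5** Arithmetic on bits is over $\mathbb F_2$. Replace each variable $\xi$ of $\Phi$ by a sum of $d+2$ bits, its *shares*. These shares form one group.

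A clause $\psi$ is violated exactly when a product of at most three factors, each of the form $\xi$ or $\xi+1$, equals $1$. Absorb each constant $1$ into the first share of its factor, and expand the product as

$$\tau_{\psi,1}+\dots+\tau_{\psi,L},\qquad 5\le L=L_\psi\le(d+2)^3.$$

Each term depends on one share of each variable of $\psi$. Introduce a bit $r_{\psi,e}$ for each edge $e$ of the complete graph on $\{1,\dots,L\}$. For each $\psi$, group these bits by the value of $i+j\bmod L$, where $e=\{i,j\}$. The tests are

$$\tau_{\psi,i}+\sum_{e\ni i}r_{\psi,e}=0,\qquad i=1,\dots,L.\tag{5}$$

The edges at one vertex lie in distinct groups, so each test reads a sparse set. All size bounds hold for some $w=w(d)$. Summing (5) over $i$ cancels the edge bits. Hence every violated clause has a failed test, which proves property 4.

*Definition of $\mu$.* For a sparse set $S$, let $S_0$ be its set of shares and $S_\psi$ its set of edges for the clause $\psi$. Set $\mu(\chi_S)=0$ unless every nonempty $S_\psi$ is the full star of some vertex $i_\psi$. In that case set

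$$\mu(\chi_S)=\mathbb E\Big[\chi_{S_0}\prod_{\psi:\,S_\psi\ne\emptyset}(-1)^{\tau_{\psi,i_\psi}}\Big],\tag{6}$$

where all shares are independent and uniform. At most $3|S|$ shares occur in (6), which proves property 1.

*Property 2.* Fix a satisfying assignment. Draw the shares uniformly subject to their prescribed sums. Then, independently for each clause, draw the edge bits uniformly among the solutions of (5). Solutions exist because $\sum_i\tau_{\psi,i}=0$ and the graph is connected.

The solutions form a coset of the cycle space, whose orthogonal complement consists of the cuts. Given the shares, $\chi_{S_\psi}$ therefore has mean zero unless $S_\psi$ is a cut. Sparsity gives $|S_\psi|\le L$, whereas a cut with at least two vertices on each side has at least $2(L-2)>L$ edges. The only possible cuts are thus the empty set and the stars. For the star of $i$, (5) gives $\chi_{S_\psi}=(-1)^{\tau_{\psi,i}}$.

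So $\mathbb E\chi_S$ vanishes whenever we set $\mu(\chi_S)=0$ above. Otherwise it is the mean of the integrand in (6), under the constrained shares. That integrand involves at most $d+1$ shares of any variable: one from $S_0$ and one from each clause containing the variable. These shares are independent and uniform, so the mean equals (6).

*Property 3.* The acceptance indicator of (5) is $(1+\sigma_{\psi,i})/2$, where $\sigma_{\psi,i}=(-1)^{\tau_{\psi,i}}\chi_{\operatorname{star}(\psi,i)}$. It suffices to show that $\mu(\prod\sigma_{\psi,i})=1$ for every subfamily of the given tests. These tests belong to distinct clauses, and together they read a sparse set. Expand $H=\prod(-1)^{\tau_{\psi,i}}$ in characters of the shares that it reads. Applying (6) term by term gives $\mu(\prod\sigma_{\psi,i})=\mathbb E[H\cdot H]=1$. ∎

**Proof of Theorem 3** Take $w$ from Lemma 5, and set

$$\eta=\frac{\gamma^2}{8w^3},\qquad D=\Big\lceil\frac{3w^2}{\eta}\Big\rceil,\qquad c_1=\frac1{30w^2\log(2D+1)}.$$

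Apply Lemma 4 with this $D$. By taking disjoint copies of $\Phi$, we may assume that its number of clauses satisfies $\frac12c_1K\log b\le n\le c_1K\log b$. For large $b_0$ we then have

$$4w\le s\le2^b,\qquad 3w^2c_1b\log b\le s,\qquad \frac ns\ge\frac{c_1K}{2b}\ge w.\tag{7}$$

*Blocks.* Apply Lemma 5. Each group shares a test with fewer than $w^3$ other groups. We can therefore color the groups greedily with $w^3$ colors so that groups read by a common test have different colors.

Split each color class into *blocks* of $\lfloor(s-1)/w\rfloor\ge s/(2w)$ groups, allowing one smaller block per color. Every block has at most $s-1$ bits, and every test reads at most one bit per block. By (7), the number $B$ of blocks satisfies

$$B\le\frac{2w^2n}s+w^3\le\frac{3w^2n}s,\qquad bB\le K.\tag{8}$$

Let $x_{q,j}=(-1)^z$ if $z$ is the $j$-th bit of block $q$, and let $x_{q,j}=1$ for the remaining $j\le s$. In particular, $x_{q,s}=1$. Define

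$$\mathcal Z=\sum_{j_1,\dots,j_B=1}^s\mu(x_{1,j_1}\cdots x_{B,j_B})\;\mathcal V_{j_1}\circ\cdots\circ\mathcal V_{j_B}.\tag{9}$$

No group is split between blocks, so each monomial in (9) is $\chi_S$ for a sparse $S$ with $|S|\le B$. There are $s^B\le2^K$ terms. By property 1 and $b^3\le K$, we can compute $\mathcal Z$ exactly in time $2^{O(K)}$, and its entries have $O(K)$ bits. Outer products with $(1,0)$ raise its order to $K$ without changing its trace norm, so it suffices to analyze (9).

*The satisfiable case.* By property 2,

$$\mathcal Z=\mathbb E\Big[\Big(\sum_jx_{1,j}\mathcal V_j\Big)\circ\cdots\circ\Big(\sum_jx_{B,j}\mathcal V_j\Big)\Big].$$

Lemma 4 and (1) give $\|\mathcal Z\|_{\rm tr}\le1$.

*The far case.* We construct a dual certificate. Draw $T=\lceil\gamma n/(2w^2s)\rceil$ tests independently and uniformly. Keep each one that shares no block with an earlier draw. For an assignment $\mathbf x$, let $G(\mathbf x)$ be the probability that $\mathbf x$ passes all kept tests. Then

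$$G=\sum_{j_1,\dots,j_B}g_{j_1,\dots,j_B}\,x_{1,j_1}\cdots x_{B,j_B}$$

for some real coefficients, where $j_q=s$ marks a block absent from the monomial. Property 3 gives $\mu(G)=1$.

Each test shares a block with at most $w^2s$ tests, including itself. Fix $\mathbf x$ and condition on any history of fewer than $T$ draws. By property 4, at least $\gamma n-(T-1)w^2s\ge\gamma n/2$ tests fail on $\mathbf x$ and would be kept. The next draw is one of them with probability at least $\gamma/(2w)$. Hence

$$0\le G(\mathbf x)\le e^{-\gamma T/(2w)}\le e^{-2\eta n/s}\qquad\text{for all }\mathbf x.\tag{10}$$

Let $\mathcal A=\sum g_{j_1,\dots,j_B}\,\mathcal C_{j_1}\circ\cdots\circ\mathcal C_{j_B}$. Since $\|\mathcal C_j\|_{\rm sp}\le1$, its inner product with a unit rank-1 tensor has the form

$$\sum g_{j_1,\dots,j_B}\,y_{1,j_1}\cdots y_{B,j_B},\qquad y_{q,j}\in[-1,1].$$

The absolute value of this multilinear form is maximized with all $y_{q,j}=\pm1$. Negating a whole block changes only the sign, so we may take every $y_{q,s}=1$. The value is then $G(\mathbf x)$ for some assignment $\mathbf x$. Thus (10) gives $\|\mathcal A\|_{\rm sp}\le e^{-2\eta n/s}$.

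On the other hand, Lemma 4 and (8) give

$$\langle\mathcal A,\mathcal Z\rangle=\theta^B\mu(G)=\theta^B\ge e^{-B/D}\ge e^{-\eta n/s}.$$

By duality, $\|\mathcal Z\|_{\rm tr}\ge e^{\eta n/s}$. By (7), the theorem holds with $c_2=\eta c_1/2$. ∎

**Proof of Theorem 2** Assume $\mathcal Z\ne0$. Let $\lambda_0$ be a power of two with $\|\mathcal Z\|_{\sf F}\le\lambda_0<2\|\mathcal Z\|_{\sf F}$. Put $R=\lceil N^{1/J}\rceil$, $\lambda_j=\lambda_0R^{-j}$, and

$$h_j=\min_{\mathcal W}\ \frac{\|\mathcal W-\mathcal Z\|_{\sf F}^2}{\lambda_j}+\|\mathcal W\|_{\rm tr}\ \le\ \|\mathcal Z\|_{\rm tr}.$$

For $0\le j<J$, run the denoiser with $\lambda=\lambda_j$ to get $\mathcal W_j$, and compute $e_j=\|\mathcal W_j-\mathcal Z\|_{\sf F}^2/\lambda_j$. Its guarantee reads

$$e_j+\|\mathcal W_j\|_{\rm tr}\le\rho h_j.\tag{11}$$

We output

$$E=\max\big\{\|\mathcal Z\|_{\sf F}^2/\lambda_0,\ e_0/\rho,\ \dots,\ e_{J-1}/\rho\big\}.$$

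By (1) and (11), $E\le\|\mathcal Z\|_{\rm tr}$.

For the other direction, the candidate $\mathcal W=0$ gives $h_0\le E$. Using $\mathcal W_j$ as a candidate at the next level gives

$$h_{j+1}\le Re_j+\|\mathcal W_j\|_{\rm tr}\le\rho(RE+h_j).$$

By induction, $h_J\le\rho^J(1+JR)E$. Finally, write $t=\|\mathcal W-\mathcal Z\|_{\sf F}$ and apply (1) to get

$$h_J\ge\min_{t\ge0}\Big(\frac{t^2}{\lambda_J}+\|\mathcal Z\|_{\rm tr}-\sqrt N\,t\Big)=\|\mathcal Z\|_{\rm tr}-\frac{N\lambda_J}4\ge\frac12\|\mathcal Z\|_{\rm tr}.$$

The last step uses $N\lambda_J\le\lambda_0<2\|\mathcal Z\|_{\rm tr}$. Since $1+JR\le3JN^{1/J}$, the claim follows. ∎

**Proof of Theorem 1** *(a)* Let $m=\lceil2\sqrt I/\epsilon\rceil$, and let $\Gamma$ consist of the vectors in the unit ball of $\mathbb R^I$ whose coordinates are multiples of $1/m$. Rounding a unit vector $\mathbf u$ toward zero gives $\mathbf v\in\Gamma$ with $\langle\mathbf u,\mathbf v\rangle\ge1-\epsilon/2\ge I^{-\epsilon}$.

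List the outer products of $K$ vectors of $\Gamma$ as $\mathcal D_1,\dots,\mathcal D_M$, where $M\le(2m+1)^{IK}=N^{O(\log(1/\epsilon))}$. For any $\mathcal A$, start from a rank-1 maximizer and replace its factors, one at a time, by the best vector of $\Gamma$. This shows that $\max_i\langle\mathcal A,\mathcal D_i\rangle\ge N^{-\epsilon}\|\mathcal A\|_{\rm sp}$. By duality,

$$\|\mathcal W\|_{\rm tr}\le\min\Big\{\sum_it_i:\ \mathcal W=\sum_it_i\mathcal D_i,\ \mathbf t\ge0\Big\}\le N^\epsilon\|\mathcal W\|_{\rm tr}.$$

Estimation thus reduces to a linear program. Learning reduces to minimizing $\|\mathscr L(\sum_it_i\mathcal D_i-\mathcal Z)\|_{\sf F}^2+\lambda\sum_it_i$ over $\mathbf t\ge0$. Rational convex quadratic programs, including linear programs, are solvable in polynomial time [22].

*(b)* Suppose that such an algorithm exists. If it solves denoising, apply Theorem 2 with $J=\lceil\epsilon^{-1/2}\rceil$. In either case, for large $K$, at most $J$ calls solve estimation within factor $6JN^{3\sqrt\epsilon}\le N^{4\sqrt\epsilon}$.

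Set $b=\lfloor\epsilon^{-1/3}\rfloor$. For large $K$, both choices of $\epsilon$ satisfy $1/K\le\epsilon\le\epsilon_0$. If $\epsilon_0$ is small enough, then $b\ge\max\{b_0,2\}$, $b^3\le K$, and

$$N^{4\sqrt\epsilon}=e^{4K\sqrt\epsilon\log I}<e^{c_2K\epsilon^{1/3}}\le e^{c_2K/b}.$$

Given a formula with a large number $n$ of clauses, choose the least $K$ with $n\le c_1K\log b$. By minimality, $K\log(1/\epsilon)=O(n)$, with a constant independent of $\epsilon$ and $\delta$. Build $\mathcal Z$ by Theorem 3, pad its modes to size $I$, and estimate its trace norm. The estimate is at most $1$ if the formula is satisfiable, and exceeds $1$ if it is $\gamma$-far. The total time is

$$N^{O(1)+c\log(1/\epsilon)}\le2^{O(n/\log(1/\epsilon_0))+O(cn)}.$$

For sufficiently small $\epsilon_0$ and $c$, this contradicts Gap-ETH. ∎

**Additive Error** The GCG guarantee in [1] also has an additive term that vanishes with the number of iterations. Allowing a small such term does not evade the lower bound. In the proof of (b), for large $K$, every denoising call has $\|\mathcal Z\|_{\sf F}/N^2\le\lambda<2\|\mathcal Z\|_{\sf F}$. Therefore

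$$\min f\ge\lambda\|\mathcal Z\|_{\sf F}-\lambda^2/4\ge\|\mathcal Z\|_{\sf F}^2/(2N^2).$$

An additive error of $\|\mathcal Z\|_{\sf F}^2/N^2$ only changes $\rho$ to $\rho+2$. The resulting factor of at most $3^J$ is absorbed in $N^{4\sqrt\epsilon}$, because $K\epsilon\to\infty$.
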